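\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hx}{\hat x}
\newcommand{\hA}{\hat A}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offd}{offd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The complexity of exact MAXCUT-based clustering\\ in the partial recovery regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $n$ points drawn from a symmetric mixture of two Gaussians in $\R^p$, and ask
how hard it is to solve the MAXCUT clustering program exactly when its solution
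misclassifies some points. Let $N=\min\{n,p\}$, and let the signal-to-noise ratio be
$s^2\sim a\log N$. For $a<1$, we find the maximum cut and certify its optimality in time
$\exp(N^{1-a+o(1)})$. We show that no errorless algorithm has a smaller exponent, unless a
sparse vector planted in a random subspace can be detected much faster than low-degree
polynomials allow. We also determine, unconditionally, when the standard relaxations are
tight. The Goemans--Williamson relaxation has its threshold at $a=2$. Triangle
inequalities lower the threshold to $a=1$, and no fixed level of the sum-of-squares
hierarchy lowers it further. Thus the program becomes tractable at
$s^2=\log\min\{n,p\}$, whereas exact recovery of the labels needs $s^2=2\log n$.
\end{abstract}

\section{Introduction}
Suppose that $n$ individuals come from two populations and that each is described by $p$
features. One way to separate the populations is to score each pair by its dissimilarity
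and take a cut of maximum weight. We study this method in the model
\begin{equation}\label{eq:model}
X_i=u_i\mu+Z_i,\qquad u\in\{-1,1\}^n,\qquad Z_1,\dots,Z_n\ \text{i.i.d.}\ \mathcal N(0,I_p).
\end{equation}
Let $X$ be the matrix with rows $X_i$, and let $A=\offd(XX^T)$ be the Gram matrix with its
diagonal set to zero. The MAXCUT program with weights $-A_{ij}$ is
\[
\text{(Q)}\qquad\text{maximize}\quad Q(x):=x^TAx\quad\text{subject to}\quad x\in\{-1,1\}^n .
\]
Its solution $\hx$, almost surely unique up to sign, is the maximum likelihood estimator
of $u$. With $\theta=\norm\mu$, the signal-to-noise ratio (SNR) is
$s^2:=n\theta^4/(n\theta^2+p)$.

Chaudhuri, Halperin, Rao and Zhou~\cite{CHRZ} showed that a maximum cut identifies two
populations from little data, but gave no efficient way to find that cut.
Zhou~\cite{Zhou} showed that semidefinite relaxations misclassify a fraction
$e^{-\Omega(s^2)}$ of the points. This controls the error of a substitute for (Q), and
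leaves open whether (Q) itself can be solved. Above $s^2=2\log n$ the labels can be
recovered exactly and efficiently, and below it no estimator recovers them~\cite{Ndaoud}.
In the latter regime $\hx$ is an implicit function of the noise, so there is no explicit
candidate for which to build a dual certificate. This is the regime that we address.

\subsection{Estimators and convex relaxation}
{\bf Semidefinite relaxations.} The relaxation of Goemans and Williamson~\cite{GW} is
\[
\text{(SDP)}\qquad\text{maximize}\quad\ip{A,Y}\quad\text{subject to}\quad Y\succeq0,\ \diag(Y)=I_n .
\]
The program (SDP$_\triangle$) adds the triangle inequalities
$1+b_ib_jY_{ij}+b_jb_kY_{jk}+b_ib_kY_{ik}\ge0$ for all $i,j,k$ and all signs $b$.
A \emph{pseudo-expectation of degree $2k$} is a linear functional $\pE$ on functions of
degree at most $2k$ on the cube, with $\pE1=1$ and $\pE F^2\ge0$ whenever $\deg F\le k$.
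The program (SOS$_{2k}$) maximizes $\pE Q$. It equals (SDP) for $k=1$ and is at least as
strong as (SDP$_\triangle$) for $k\ge2$. A relaxation is \emph{tight} if its value is $Q(\hx)$.

{\bf Errorless algorithms.} An algorithm is \emph{errorless} if on every input it returns
either a maximizer of (Q) or ``fail''. Examples are branch-and-bound with a time limit,
and any relaxation followed by a test for rank one. We count real arithmetic operations,
Gaussian draws and matrix factorizations at polynomial cost.

\subsection{Contributions}
Let $N=n\wedge p$ and $s^2\sim a\log N$.
(a) For $a\le1$, an errorless algorithm solves (Q) in time $\exp(N^{1-a+o(1)})$
(Theorem~\ref{thm:alg}).
(b) For $a<1$, a reduction from the planted sparse vector problem gives a matching
conditional lower bound for all errorless algorithms (Theorem~\ref{thm:hard}).
(c) Unconditionally, the tightness threshold is $a=2$ for (SDP), and $a=1$ for
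(SDP$_\triangle$) and for every (SOS$_{2k}$) with $k\ge2$ fixed (Theorem~\ref{thm:tight}).

{\bf Organization.} Section~\ref{sec:approach} describes the approach, and
Section~\ref{sec:theory} states the theorems and discusses related work.
Section~\ref{sec:core} studies the maximum cut. Sections~\ref{sec:alg} and~\ref{sec:tight}
prove the upper bounds, and Sections~\ref{sec:screen} to~\ref{sec:sos} prove the lower
bounds. The remaining proofs are in the Appendix.

{\bf Notation.} We write $\Lambda=\log n$, and $\varphi,\Phi$ for the standard normal
density and distribution function. The norm $\norm\cdot$ is the Euclidean or operator norm.
Subscripts by sets denote subvectors and submatrices. Constants $c,C>0$ may depend on fixed
parameters and may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and
$f\prec g$ for $f\le n^{o(1)}g$ with a deterministic factor. ``W.h.p.'' means with
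probability tending to one.

\section{Approach and background}\label{sec:approach}
The following assumption is in force throughout.

{\bf (A1)} For fixed $\kappa\in(0,1]$ and $a>0$, we have $n^\kappa\le p\le n^{1/\kappa}$ and
$s^2/\log N\to a$.

Replacing $X_i$ by $u_iX_i$ only relabels the cuts. In the proofs we therefore take
$u=\one$, and choose the sign of $\hx$ so that at most half its entries are $-1$. Put
\[
h=A\one,\qquad \hA=\diag(\hx)A\diag(\hx),\qquad D=\hA\one .
\]
We call $D_j\ge0$ the \emph{margin} of point $j$. If $x_j=\hx_j(1-2z_j)$ with $z\in\{0,1\}^n$, then
\begin{equation}\label{eq:flip}
Q(\hx)-Q(x)=4\big(\ip{D,z}-z^T\hA z\big).
\end{equation}
We use the scales
\[
\sigma^2=n^2\theta^2+np,\qquad \rho=\varphi(s),\qquad \nu=n\rho/\sigma,\qquad
\delta_*=\nu p,\qquad M=\nu\delta_* .
\]
Then $n\theta^2=s\sigma$, $\sigma\asymp ns+\sqrt{np}$ and $\rho=N^{-a/2+o(1)}$. It follows that
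\begin{equation}\label{eq:scales}
\begin{gathered}
\Lambda\lesssim\theta^2\prec\sqrt p,\qquad \nu\theta^2=\rho s,\qquad
\delta_*=\sqrt{pM}\le\rho\sigma,\\
M=N^{1-a+o(1)},\qquad \nu np/\sigma=N^{1-a/2+o(1)} .
\end{gathered}
\end{equation}

\subsection{Roadmap}
Each $h_j$ is nearly $\mathcal N(s\sigma,\sigma^2)$, so we expect about $\nu\delta$ margins
below $\delta$. Flipping $r$ points then costs at least about $r^2/\nu$
in~\eqref{eq:flip}, while their interaction returns about $r\sqrt{pr}$. The two terms
balance at $r=M$. Thus $M$ is the size of the part of (Q) that remains combinatorial, and
$a=1$ is the point at which this part disappears.

The lower bounds come from a logarithmic divergence. Let $B$ be a set of $m$ points with
margins near $\delta_*$. The field of $B$ on another point $j$ has size $\sqrt{pm}$. If
that field had a heavy tail with the same variance, it could overturn $j$ with probability
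about $pm/D_j^2$, for an expected gain of about $pm/D_j$. Each dyadic scale of margins
then contributes about $m\delta_*$, and many scales together outweigh the margins of $B$.
We create such tails once by planting and once by a pseudo-expectation. Both constructions
need a set $B$ with small margins whose interactions are still fresh Gaussians. We obtain
it by a sequential screening procedure.

\subsection{Technical ingredients}
Fix $\eta\in(0,1/4)$ with $\Phi(-s/3)\le n^{-2\eta}$ for large $n$. Let
$r_*=\lfloor n^{1-\eta}\rfloor$, $\bar w=\sum_jX_j$, and
\[
\psi(r)=C_0\big(\sqrt{pr\Lambda}+\theta^2r\big),
\]
where $C_0$ is a large constant. Note that $\psi(Cr_*)\prec n^{-\eta/2}\sigma$.

\begin{lemma}[Concentration]\label{lem:conc}
The following event $\mathcal E$ has probability $1-O(n^{-10}\rho)$:
\begin{enumerate}
\item[(a)] $\norm{A_{SS}}\vee\norm{X_SX_S^T-pI}\le\psi(|S|)$ for all $S$, and
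$\max_j|\ip{\mu,X_j}|\le C_0\theta^2$;
\item[(b)] $\norm{A-\theta^2\one\one^T}\le C_0\sigma$;
\item[(c)] $\norm{\bar w}/\sigma$ and $\ip{\mu,\bar w}/(s\sigma)$ are $1+O(n^{-1/3})$;
\item[(d)] $\max_j|h_j|\le C_0s\sigma$ and $\#\{j:h_j\le s\sigma/2\}\le r_*/4$.
\end{enumerate}
Moreover, $\PP(h_j\le t\sigma)\le\Phi(t-s+1/s)+O(n^{-10}\rho)$ for bounded $t$.
\end{lemma}

Part (a) has two immediate consequences. Let $z\in[-2,2]^n$ have at most $r$ nonzero
entries, and let $1\le r'\le r$ be an integer. Then
\begin{gather}
\sqrt\Lambda\,\norm{X^Tz}+|\ip{\mu,X^Tz}|\lesssim\psi(r),\label{eq:drift}\\
\#\big\{j:|(Az)_j|>2\psi(2r)\sqrt{r/r'}\big\}<r'.\label{eq:most}
\end{gather}

\begin{lemma}[Lifting]\label{lem:lift}
Let $k\ge1$ and $c_k=1/(4k+10)$. There is $C_k$ such that the following holds for all
$H\ge2$ and $d\ge1$. Let $\lambda\in[1/H,1]^d$, and let $\Sigma$ be a correlation matrix with
$H^{-1}I\preceq\Sigma\preceq HI$ and $|\Sigma_{ij}|\le H^{-C_k}$ for $i\ne j$. Then some
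pseudo-expectation of degree $2k$ on $\{0,1\}^d$ satisfies
\[
\pE z_i=2c_k\lambda_i,\qquad
\pE z_iz_j=4c_k^2\lambda_i\lambda_j+c_k^2\sqrt{\lambda_i\lambda_j}\,\Sigma_{ij}\quad(i\ne j).
\]
\end{lemma}
We prove these lemmas in Appendices~\ref{app:conc} and~\ref{app:lift}.

\section{Theory}\label{sec:theory}
\subsection{Main theorems}
\begin{theorem}[Exact solution]\label{thm:alg}
Let $a\le1$ and $\varepsilon>0$. There is an errorless algorithm with running time
$O(\exp(N^{1-a+\varepsilon}))$ that returns $\pm\hx$ w.h.p.
\end{theorem}

{\bf The planted sparse vector problem.} In $\mathrm{PSV}(m,R,K)$ we observe
$y_1,\dots,y_R\in\R^m$. Under the null they are i.i.d.\ $\mathcal N(0,I_m)$. Under the
alternative a unit vector $v$ is drawn uniformly, and the component of each $y_i$ along $v$
is replaced by an independent copy of
\[
\xi=(\sqrt K\beta+\zeta)/\sqrt2,\qquad \zeta\sim\mathcal N(0,1),\qquad
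\PP(\beta=\pm1)=\tfrac1{2K},\quad\PP(\beta=0)=1-\tfrac1K ,
\]
with $\beta,\zeta$ independent. The column span of the $R\times m$ data matrix then
contains a noisy sparse vector. The \emph{advantage} of a test is one minus the sum of its
two error probabilities.

{\bf (A2)} If $m\to\infty$, $R=m^{1+o(1)}$, $K=m^{o(1)}$ and $\varepsilon>0$, then every
test for $\mathrm{PSV}(m,R,K)$ with running time $\exp(m^{1-\varepsilon})$ has advantage $o(1)$.

\begin{theorem}[Reduction]\label{thm:hard}
Let $a<1$. Suppose that an errorless algorithm runs in time $\tau$ and returns a cut with
probability $\pi$ under~\eqref{eq:model}. Then there are $m=N^{1-a+o(1)}$, $R=m^{1+o(1)}$,
$K=m^{o(1)}$ and a test for $\mathrm{PSV}(m,R,K)$ with running time $2\tau+n^{O(1)}$ and
advantage at least $\pi^2-o(1)$. In particular, under (A2), $\pi=o(1)$ whenever
$\tau\le\exp(N^{1-a-\varepsilon})$ for a fixed $\varepsilon>0$.
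\end{theorem}

The test is given $n,p,\mu,u$, and the algorithm may be given them too. So knowing the
true populations does not make the maximum cut easier to certify.

{\bf Remarks on (A2).} This is an unproved hardness assumption, and only the last sentence
of Theorem~\ref{thm:hard} uses it. Its polynomial-time version suffices to exclude
polynomial-time errorless algorithms. The known efficient spectral methods need
$R\ge m^{2-o(1)}$ in this range~\cite{HSSS,MW}, and lattice methods need almost noiseless
data~\cite{ZSWB}. Appendix~\ref{app:ld} verifies the analogue of (A2) for polynomials of
degree $m^{1-\varepsilon}$.

\begin{theorem}[Tightness thresholds]\label{thm:tight}
Fix $k\ge2$. Each of the following holds w.h.p.
\begin{enumerate}
\item[(i)] If $a>2$, then $\hx\hx^T$ is the unique solution of (SDP).
\item[(ii)] If $a>1$, then $\hx\hx^T$ is the unique solution of (SDP$_\triangle$), and so
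(SOS$_{2k}$) is tight.
\item[(iii)] If $a<1$, then (SOS$_{2k}$) is not tight, and so neither is (SDP$_\triangle$).
\item[(iv)] If $a<2$, then (SDP) is not tight.
\end{enumerate}
\end{theorem}

For example, let $p=\sqrt n$. Exact recovery then starts at $s^2=2\log n$, (SDP) is tight
from $\log n$, and (SDP$_\triangle$) is tight from $\frac12\log n$.

\subsection{Related work}
Exponential error bounds for semidefinite clustering are proved in~\cite{FC,GV,Zhou}, and
sharp exact recovery thresholds in~\cite{CY,Ndaoud}. None of these computes $\hx$ when
$\hx\ne\pm u$. Bandeira, Khoo and Singer~\cite{BKS} asked why relaxations are often tight
without exact recovery. Such tightness is known for angular synchronization~\cite{BBS},
has been studied for cyclic alignment~\cite{MRA}, and is observed for a linear relaxation of
$k$-means~\cite{DKW}. In the sharp results of~\cite{GFL} for block models, tightness means
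recovery of the planted matrix.

The closest earlier positive result is that of Coja-Oghlan~\cite{CO}. It finds and certifies
minimum bisections of sparse planted graphs, where the planted bisection is not optimal,
under a signal condition with an unspecified constant. Triangle inequalities are also known
to give integrality on perturbation-stable instances~\cite{MMV}. We are not aware of an
earlier threshold or time exponent for (Q) in the partial recovery regime.

Several of our tools have precedents. Lemma~\ref{lem:reg} adapts the isolation argument of
Beier and V\"ocking~\cite{BV}. Certifying large submatrices by enumerating small ones is
the lazy method of~\cite{KZ}; see also~\cite{DKWB}. Hardness of certification by quiet
planting follows Bandeira, Kunisky and Wein~\cite{BKW}. Lemma~\ref{lem:lift} follows the
lifting approach of~\cite{MRX} and the forest-shaped pseudo-moments of Kunisky~\cite{Kun},
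with Poisson marginals to simplify positivity. Sum-of-squares lower bounds for the
unplanted Sherrington--Kirkpatrick model are proved in~\cite{GJJPR}.

\section{The margins of the maximum cut}\label{sec:core}
Call $x\in\{-1,0,1\}^n$ \emph{stable} if $x_j(Ax)_j\ge-\sqrt p$ for all $j$. A zero entry
stands for a point that has been left out.

\begin{lemma}[Few errors]\label{lem:few}
On $\mathcal E$, the following hold, where $S=\{j:x_j=-1\}$.
\begin{enumerate}
\item[(a)] If $x\in\{-1,1\}^n$ is stable, $|S|\le n/2$ and $Q(x)\ge\theta^2n^2-C\sigma n$,
then $|S|\le r_*/2$. This applies to $\hx$.
\item[(b)] If $x\in\{-1,0,1\}^n$ has zero set $B$, $|B|\vee|S|\le r_*$, and
$(Ax)_j\le\sqrt p$ on $S$, then $|S|\le|B|\vee2\#\{j:h_j\le\sigma/s\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $h_j\le\sqrt p+(A(\one-x))_j$ on $S$. In (a), Lemma~\ref{lem:conc}(b) gives
$Q(x)\le\theta^2(n-2|S|)^2+C_0\sigma n$. So $|S|\lesssim n/s$ and
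$\norm{A_{SS}}\le C_0\sigma+\theta^2|S|\lesssim\sigma$. The root mean square of $A(\one-x)$
over $S$ is thus $O(\sigma)$, and half of $S$ has $h_j\le s\sigma/2$. Now use
Lemma~\ref{lem:conc}(d). In (b), if $|S|\ge|B|$, the root mean square is
$O(\psi(2r_*))=o(\sigma/s)$, and half of $S$ has $h_j\le\sigma/s$.
\end{proof}

\begin{lemma}[Few small margins]\label{lem:reg}
W.h.p., $\#\{j:D_j\le\delta\}\le\Lambda^2\nu\delta$ for all $\delta\in[0,\sigma/s]$, and
$\Lambda^2$ can be replaced by $\Lambda^{0.01}$ for $\delta\in[\delta_*,\Lambda^4\delta_*]$.
For each fixed $C$, w.h.p.\ $\#\{j:h_j\le C\sigma\}\prec\nu\sigma$ and
$\#\{j:\hx_j=-1\}\prec\nu\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:few}, on $\mathcal E$ the vector $\hx$ has at most
$2\#\{j:h_j\le\sigma/s\}$ minus signs. The tail bound of Lemma~\ref{lem:conc} and Markov's
inequality give the last assertion. By exchangeability we also get
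$\PP(\hx_j=-1)\lesssim\rho/s$.

Fix $j$. Among sign vectors with at most $r_*$ minus signs, let $V_\pm$ be the maximum of
$Q$ subject to $x_j=\pm1$. On $\mathcal E$, the difference $V_+-V_-$ has sign $\hx_j$ and
absolute value at most $4D_j$. Let $e$ be the direction of $\sum_{i\ne j}X_i$, and condition
on everything except $t=\ip{X_j,e}$. By~\eqref{eq:drift} and Lemma~\ref{lem:conc}(c), except
with probability $O(n^{-10}\rho)$ over the other points, all the sign vectors in question
satisfy $\ip{e,\sum_{i\ne j}x_iX_i}\ge\sigma/2$. Then $V_+-V_-$ increases in $t$ with slope
at least $2\sigma$.

Write its zero as $t=\ip{\mu,e}-z$. The conditional probability that $V_+<V_-$ is
$\Phi(-z)$. For $\delta\le\sigma/s$, the event $|V_+-V_-|\le4\delta$ places $t$ within
$2\delta/\sigma\le2/s$ of the zero. If $|z'-z|\le2/s$, then
$\varphi(z')\lesssim s\Phi(-z)+\rho$. This is clear for $z<0$ and for $z>s+1$, and follows
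from the Mills ratio in between. Taking expectations,
\[
\PP(D_j\le\delta)\lesssim\frac\delta\sigma\big(s\,\PP(\hx_j=-1)+\rho\big)+n^{-10}\rho
\lesssim\frac{\rho\delta}\sigma+n^{-10}\rho .
\]
Apply Markov's inequality with threshold $\Lambda^2\nu\delta/2$ at
$\delta=2^{-i}\sigma/s$, $i\ge0$, stopping once the threshold is below one. There are
$O(\Lambda)$ such scales, so the first bound follows. The second involves only
$O(\log\Lambda)$ scales and follows in the same way.
\end{proof}

\begin{lemma}[Stable cuts are close to $\hx$]\label{lem:close}
On the events of Lemmas~\ref{lem:conc} and~\ref{lem:reg}, let $x$ be stable, with zero set
$B$ and at most $r_*$ minus signs. Then $S=\{j:x_j=-\hx_j\}$ satisfies
$|S|\le|B|\vee M\Lambda^{1.05}$.
\end{lemma}
\begin{proof}
Suppose that $r=|S|$ exceeds this bound. On $S$ we have $D_j\le\sqrt p+|(A(\hx-x))_j|$, and
$\hx-x$ has at most $2r$ nonzero entries. So half of $S$ has $D_j\le\delta:=C\psi(r)$.
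Since $r\le2r_*$, we have $\delta\le\sigma/s$. Lemma~\ref{lem:reg} gives
\[
r\lesssim\Lambda^2\nu\psi(r)\lesssim\Lambda^2\big(\sqrt{Mr\Lambda}+\rho sr\big),
\]
and hence $r\lesssim M\Lambda^5$. Now $\delta\in[\delta_*,\Lambda^4\delta_*]$, so we may
repeat the estimate with $\Lambda^{0.01}$ in place of $\Lambda^2$. This gives
$r\lesssim M\Lambda^{1.02}$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}
We may assume $\varepsilon<a$. Let $r_0=\lceil N^{1-a+\varepsilon/2}\rceil$.

{\bf Step 1.} Start from the signs of a leading eigenvector of $A$. While some $j$ has
$x_j(Ax)_j<-\sqrt p$, flip it. Stop after at most $n^3$ flips.

{\bf Step 2.} Find the best cut $\bar x$ within Hamming distance $r_0$ of $x$. Define $\hA$
and $D$ from $\bar x$. Let $\bar D_r$ be the mean of the $r$ smallest entries of $D$, and compute
\[
b=\max_{|S|\le2r_0}\norm{A_{SS}},\qquad t=Q(\bar x)/n^2,\qquad \omega=\norm{\hA-t\one\one^T}.
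\]

{\bf Step 3.} Return $\bar x$ if no cut within distance $r_0$ of $\bar x$ is better and
\begin{equation}\label{eq:check}
\bar D_r\ge\min\{b\lceil r/r_0\rceil,\ \omega+tr\}\qquad\text{for all }r_0<r\le n/2 .
\end{equation}
Otherwise return ``fail''.

The running time is $n^{O(r_0)}$. If $|S|=r$, then $\one_S^T\hA\one_S/r$ is at most the
right side of~\eqref{eq:check}; for the first bound, split $S$ into $\lceil r/r_0\rceil$
pieces of size at most $r_0$. By~\eqref{eq:flip}, the algorithm is errorless.

We show that it succeeds on the events of Lemmas~\ref{lem:conc} and~\ref{lem:reg}. By the
Davis--Kahan theorem the initial cut has $O(n/s^2)$ errors up to sign, so its value is at
least $\theta^2n^2-C\sigma n$. Each flip gains at least $4\sqrt p$, and
$Q\le\theta^2n^2+C_0\sigma n$. Hence Step 1 ends at a stable cut.
Lemmas~\ref{lem:few}(a) and~\ref{lem:close} then give $\bar x=\pm\hx$.

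By~\eqref{eq:scales}, $b/r_0\le n^{-c}/\nu$ for some $c>0$. By Lemmas~\ref{lem:conc}(b)
and~\ref{lem:few}, $\omega\lesssim\sigma$ and $tn=s\sigma+O(\sigma)$. We
verify~\eqref{eq:check} in three ranges.
\begin{itemize}
\item If $r\le n^{c/2}\nu\sigma$, Lemma~\ref{lem:reg} gives
$\bar D_r\gtrsim\min\{r/(\nu\Lambda^2),\sigma/s\}$, which exceeds $2rn^{-c}/\nu$.
\item If $n^{c/2}\nu\sigma<r\le n/s$, then $\omega+tr\lesssim\sigma$. By Lemma~\ref{lem:reg}
and~\eqref{eq:most} with $z=\hx-\one$, for any fixed $C$ only $n^{o(1)}\nu\sigma=o(r)$
margins are below $C\sigma$. Take $C$ large.
\item If $n/s<r\le n/2$, then $\bar D_r\ge tn-\omega\sqrt{n/r}\ge\omega+tn/2$.\qed
\end{itemize}

\section{Proof of Theorem~\ref{thm:tight}(i) and (ii)}\label{sec:tight}
Let $a>1$. Lemma~\ref{lem:reg} and $\max_{ij}|A_{ij}|\prec\sqrt p$ give
$\max_j|(A\hx)_j-h_j|\prec\nu\sigma\sqrt p=\sigma\sqrt M$, which is $o(\sigma)$. Define
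\[
F=\{j:h_j>(2C_0+2)\sigma\},\qquad F_1=\{j:h_j\ge0.9s\sigma\},\qquad F_2=F\setminus F_1 .
\]
On $F$ we have $\hx_j=1$ and $D_j=h_j+o(\sigma)$. Since
$\norm{h-s\sigma\one}\le C_0\sigma\sqrt n$, we also have $n-|F_1|\lesssim n/s^2$.

Let $Y$ be feasible for (SDP). Write $\hx_i\hx_jY_{ij}=\ip{v_i,v_j}$ with unit vectors $v_i$, and set
\[
\Gamma_{ij}=\frac1{|F_1|}\sum_{l\in F_1}\ip{v_i-v_l,v_j-v_l},\qquad W=\sum_jD_j\Gamma_{jj}.
\]
Then $\Gamma\succeq0$ and $\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}=\norm{v_i-v_j}^2$. Consequently
\begin{equation}\label{eq:loss}
\ip{A,\hx\hx^T-Y}=W-\ip{\hA,\Gamma},\qquad
\one_{F_1}^T\Gamma\one_{F_1}=\tfrac12|F_1|\tr\Gamma_{F_1F_1}.
\end{equation}

{\bf Pairs inside $F$.} We have
$\one_F^T\Gamma\one_F\le\frac32\one_{F_1}^T\Gamma\one_{F_1}+3\one_{F_2}^T\Gamma\one_{F_2}$.
So Lemma~\ref{lem:conc}(b) gives
\[
\ip{\hA_{FF},\Gamma_{FF}}\le\big(\tfrac34s\sigma+C_0\sigma\big)\tr\Gamma_{F_1F_1}
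+\big(3\theta^2|F_2|+C_0\sigma\big)\tr\Gamma_{F_2F_2}\le0.9\,W .
\]

{\bf Other pairs.} Let $A'$ be $\hA$ with its $F\times F$ block set to zero. Order the points
outside $F$ by increasing margin, and let $r_j$ be the rank of $j$. For $j\in F$ put
$r_j=n-|F|$. Lemma~\ref{lem:reg} gives $D_j>0$ and $r_j\prec\nu D_j$ for all $j$: use its
first assertion if $D_j\le\sigma/s$, and $n-|F|\prec\nu\sigma$ otherwise.

If $Y$ satisfies the triangle inequalities, then
$0\le\Gamma_{ij}\le\Gamma_{ii}\wedge\Gamma_{jj}$. Charge each pair to its later point, with
$F$ placed last. This gives
\[
|\ip{A',\Gamma}|\prec\sqrt p\sum_jr_j\Gamma_{jj}\prec\sqrt M\,W .
\]
Without the triangle inequalities we use $|\Gamma_{ij}|^2\le\Gamma_{ii}\Gamma_{jj}$ and
$\sum_{j\notin F}1/D_j\prec\nu$. By Cauchy--Schwarz,
\[
\ip{A',\Gamma}^2\le W^2\sum_{ij}\frac{(A'_{ij})^2}{D_iD_j}\prec W^2\Big(M+\frac{\nu np}\sigma\Big).
\]
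By~\eqref{eq:scales}, $\ip{A',\Gamma}=o(W)$ in the first case when $a>1$, and in the second
when $a>2$. The loss in~\eqref{eq:loss} is then at least $W/20$. It is positive unless all
$v_i$ coincide, that is, unless $Y=\hx\hx^T$.\qed

\section{Construction of a fresh block}\label{sec:screen}
\subsection{Screening}
Let $f=\Lambda^{-0.01}$. Choose widths $\delta_0=s\sigma/4$, $\delta_1\asymp\sigma/s^2$ and
$\delta_t=\delta_{t-1}/2$ for $2\le t<T$, followed by a last width $\delta_T$, such that
\[
\delta_{T-1}\ge\Lambda^{1.1}\delta_*,\qquad \delta_T\le\delta_{T-1}/2,\qquad \nu\delta_T\ge n^c .
\]
Then $T=O(\Lambda)$. Start with the pool $B_0=\{1,\dots,\lceil fn\rceil\}$. At stage
$t=0,\dots,T$, let $x^t$ be $0$ on $B_t$ and $1$ elsewhere. If $t\ge1$, improve $x^t$ by
local search: flip the first $j$ with $x^t_j(Ax^t)_j<-\sqrt p$ whose flip leaves at most
$r_*$ minus signs, and repeat, at most $n^3$ times. Then set
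\[
w_t=X^Tx^t,\qquad \mathcal S_t=\{y\in\R^p:|\ip{y,w_t}|\le\delta_t\},\qquad
B_{t+1}=\{i\in B_t:X_i\in\mathcal S_t\}.
\]
Write $\mathcal C_t=\mathcal S_0\cap\dots\cap\mathcal S_t$, $\mathcal C_{-1}=\R^p$ and
$\mathsf P=\mathcal N(\mu,I_p)$. A point has no influence on the vectors $w_t$ while it
stays in the pool. Therefore:
\begin{equation}\label{eq:fresh}
\text{given $B_t$ and $(X_j)_{j\notin B_t}$, the points of $B_t$ are i.i.d.\ with law }
\mathsf P(\,\cdot\mid\mathcal C_{t-1}).
\end{equation}

\begin{lemma}[Screening]\label{lem:screen}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For $1\le t\le T$, $|B_{t+1}|=(2+o(1))f\nu\delta_t$ and
$\mathsf P(\mathcal C_t\mid\mathcal S_t)=1-n^{-\omega(1)}$.
\item[(b)] For $2\le t\le T$, $x^t$ is stable and differs from $\hx$ in
$O(\nu\delta_{t-1})$ entries.
\item[(c)] For $2\le t<T$, all but a fraction $1/100$ of the points $j\in B_{t+1}$ have
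$|(A\hx)_j|\le2\delta_t$. The same holds after setting $\hx$ to zero on any subset of $B_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:fresh}, $|B_{t+1}|$ is conditionally binomial with parameters $|B_t|$ and
$\mathsf P(\mathcal C_t)/\mathsf P(\mathcal C_{t-1})$. By Chernoff's bound, w.h.p.\ it is
within a factor $1\pm\Lambda^{-2}$ of its mean at every stage where that mean exceeds
$\Lambda^{10}$. Also, w.h.p., $\norm{\bar w-w_0}\lesssim\sqrt f\sigma$ and
$|\ip{\mu,\bar w-w_0}|\lesssim fs\sigma$. We work on these events and those of
Lemmas~\ref{lem:conc} and~\ref{lem:reg}. Then $\rho\le\mathsf P(\mathcal S_0)\le\Phi(-s/2)$,
so $|B_1|\le r_*/4$.

Assume (a) and (b) before stage $t\ge1$. Since $n\norm A/\sqrt p\prec n^2$, local search
ends before $n^3$ flips. By Lemma~\ref{lem:few}(b), $x^t$ has at most $r_*/2$ minus signs.
So the cap is not binding, $x^t$ is stable, and Lemma~\ref{lem:close} gives (b).
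By~\eqref{eq:drift} with $z=x^t-\one$, the ratios $\norm{w_t}/\sigma$ and
$\ip{\mu,w_t}/(s\sigma)$ are $1+O(n^{-c})$. Hence
$\mathsf P(\mathcal S_t)=(2+o(1))\rho\delta_t/\sigma$.

For $t'<t$, a point $y\in\mathcal S_t\setminus\mathcal S_{t'}$ has
$|\ip{y,w_t-w_{t'}}|\ge\delta_{t'}/2$. We claim that
\[
\sqrt\Lambda\,\norm{w_t-w_{t'}}+|\ip{\mu,w_t-w_{t'}}|=o(\delta_{t'}).
\]
For $t'=0$ this follows from $f\to0$. For $t'=1$ it follows from~\eqref{eq:drift} with
$r=2r_*$. For $t'\ge2$ it follows from (b), \eqref{eq:drift} and
\begin{equation}\label{eq:psi}
\psi(C\nu\delta)\lesssim\sqrt{\delta\delta_*\Lambda}+\rho s\delta\lesssim\Lambda^{-0.05}\delta
\qquad(\delta\ge\Lambda^{1.1}\delta_*).
\end{equation}
The Gaussian tail bound now gives $\mathsf P(\mathcal S_t\setminus\mathcal C_t)=n^{-\omega(1)}$.
The binomial means telescope, so $|B_{t+1}|=(1+o(1))fn\,\mathsf P(\mathcal C_t)$, which is (a).

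For (c), note that $|(Ax^t)_j|\le\delta_t$ on $B_{t+1}$. Apply~\eqref{eq:most} to $\hx-x^t$
with $r'=\lfloor|B_{t+1}|/100\rfloor$. By~\eqref{eq:psi}, the resulting threshold is
$O(\Lambda^{-0.05}f^{-1/2}\delta_t)=o(\delta_t)$. Zeroing entries of $\hx$ in $B_t$ only
shrinks the support of $\hx-x^t$.
\end{proof}

\subsection{Embedding a matrix in the sample}
Let $a<1$, and put
\begin{gather*}
m=\lfloor fM\Lambda^{0.6}\rfloor,\qquad L=\lfloor\Lambda^{0.9}\rfloor,\qquad
d_l=2^l\sqrt{pm}/100,\\
E_0=m\delta_*\Lambda^{0.85},\qquad E_1=fLm\delta_* .
\end{gather*}
Then $E_0=o(E_1)$. The factor $2^L$ is $n^{o(1)}$ and exceeds every fixed power of $\Lambda$.

Draw a sample and screen it, with $\delta_1,\dots,\delta_{T-1}$ taken from the grid
$\{d_l\}$, $\delta_{T-1}\asymp\Lambda^{1.1}\delta_*$ and $\delta_T=\Lambda^{0.6}\delta_*$.
Let $B$ consist of the first $m$ indices of $B_{T+1}$. For $L\le l\le2L$ and $\delta_t=d_l$,
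let $G_l$ consist of the first $\lfloor f\nu d_l/2\rfloor$ indices of
$B_{t+1}\setminus B_{t+2}$. These disjoint sets exist w.h.p., and we abort otherwise. With
$G=\bigcup_lG_l$, we have
\begin{equation}\label{eq:shell}
|G_l|\le2^lm,\qquad \sum_{l=L}^{2L}|G_l|\,4^{-l}d_l\asymp E_1 .
\end{equation}

Now discard the points of $B$. Let $e=w_T/\norm{w_T}$ and $O=(X_GX_G^T)^{-1/2}X_G$, which
has orthonormal rows. For $i\in B$, independently draw $Z_i^0\sim\mathcal N(0,I_p)$, and
draw $t_i$ from the law of $\ip{y,e}$ under $\mathsf P(\cdot\mid\mathcal S_T)$. For any
matrix $g\in\R^{G\times B}$, complete the sample by
\[
Z_i=O^Tg_{\cdot i}+(I-O^TO)Z_i^0,\qquad X_i=(I-ee^T)(\mu+Z_i)+t_ie\qquad(i\in B).
\]
Call the result $X(g)$, and its hollow Gram matrix $A(g)$.

\begin{proposition}[Fresh block]\label{prop:block}
Let $g$ have i.i.d.\ $\mathcal N(0,1)$ entries, independent of the above. Then the law of
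$X(g)$ is within $o(1)$ of~\eqref{eq:model} in total variation. Define $A,\hx,D$ from
$X(g)$, and let $D_j^\circ=\sum_{i\notin B}\hA_{ji}$. W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $\sum_{i\in B}D_i\le E_0$ and $m\norm{A_{BB}}\le E_0$.
\item[(b)] Each set $G_l'=\{j\in G_l:D_j\vee|D_j^\circ|\le2d_l\}$ contains at least half of $G_l$.
\item[(c)] For every $g'$ with $\norm{g'}\le4^L\sqrt m$, and in particular for $g'=g$,
\[
\norm{A_{GB}(g')-\sqrt p\,g'}\le n^{-c}\delta_*,\qquad \norm{A_{BB}(g')-A_{BB}}\le\delta_* .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The $Z_i$ are i.i.d.\ standard Gaussian, so the new points have law
$\mathsf P(\cdot\mid\mathcal S_T)$. By~\eqref{eq:fresh}, the discarded points had conditional
law $\mathsf P(\cdot\mid\mathcal C_T)$. Lemma~\ref{lem:screen}(a) gives the total variation
bound, jointly with the screening history. Thus all earlier lemmas apply to $X(g)$, and (b)
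follows from Lemma~\ref{lem:screen}(c).

Let $S$ be disjoint from $B$, with $|S|\prec M$. By Lemma~\ref{lem:conc}
and~\eqref{eq:scales}, $\norm{X_S}\lesssim\sqrt p$ and
$\norm{X_S\mu}\prec\theta^2\sqrt M=\rho s\sqrt p$. The entries of $X_S\bar w$ are
$O(s\sigma+p)$, and $\norm{w_T-\bar w}\le n^{-c}\sigma$. Hence
\begin{equation}\label{eq:small}
\norm{X_S\mu}+\norm{X_Se}\le n^{-c}\sqrt p .
\end{equation}
Write $X_i=\mu+Z_i+\tau_ie$ for $i\in B$. W.h.p.\ $\norm\tau\prec\sqrt m$, and so
\begin{equation}\label{eq:block}
\norm{A_{SB}-X_SZ_B^T}\le n^{-c}\delta_* .
\end{equation}

{\bf Proof of (c).} The bound on $\tau$, and hence~\eqref{eq:block}, hold for all the
matrices $g'$ considered. Moreover $X_GZ_B^T=(X_GX_G^T)^{1/2}g'$, and
$\norm{(X_GX_G^T)^{1/2}-\sqrt pI}\le\psi(|G|)/\sqrt p\le n^{-c}\sqrt p$. This gives the
first bound. Next, $X_B(g')-X_B(g)=(g'-g)^TO(I-ee^T)$, and
$\norm{X_B(g)(I-ee^T)O^T}\prec\theta\sqrt m$. So the two Gram matrices differ in norm by at
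most $n^{o(1)}\theta M$, and $\theta M\le\rho s\delta_*$. This gives the second bound.

{\bf Proof of (a).} First, $m\norm{A_{BB}}\le m\psi(m)\lesssim m\delta_*\Lambda^{0.8}$. Let
$z$ equal $\hx-x^T$ off $B$ and $0$ on $B$. Its support has size $O(M\Lambda^{1.1})$, and
\[
\sum_{i\in B}D_i\le m\norm{A_{BB}}+m\delta_T+\hx_B^T(Az)_B .
\]
The uniform bound $\psi$ is too weak for the last term, so we localize $z$. Let
\[
J=(B_T\setminus B)\cup\{j\notin B_T:|(Ax^T)_j|\le\Lambda^2\delta_*\},
\]
which does not depend on the new points. By~\eqref{eq:most}, all but $M$ indices satisfy
$|(A(\hx-x^T))_j|\lesssim\Lambda^{1.6}\delta_*$. With Lemma~\ref{lem:reg}, this gives
$|J|\lesssim M\Lambda^4$. If $x^T_j=-\hx_j$, the stability of $x^T$ and $D_j\ge0$ give
$|(Ax^T)_j|\le\sqrt p+|(A(\hx-x^T))_j|$. So $z$ has at most $M$ nonzero entries outside $J$.
They contribute at most $2\sqrt{mM}\,\psi(2m)\lesssim m\delta_*\sqrt\Lambda$.

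The pair $(\hx_B,z_J)$ ranges over a set of size $\exp(O(M\Lambda^{1.1}\log\Lambda))$ that is
independent of $Z_B$. For each fixed pair $(b,z')$ in this set, $b^TZ_BX_J^Tz'$ is a centered
Gaussian with variance $O(mpM\Lambda^{1.1})$. By a union bound and~\eqref{eq:block}, the
entries in $J$ contribute w.h.p.\ at most
\[
C\sqrt{mp}\,M\Lambda^{1.1}\sqrt{\log\Lambda}\lesssim m\delta_*\Lambda^{0.81}.
\]
All the terms are $o(E_0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
Take $m,L$ as above, $K=4^{2L}$ and $R=64^Lm$. Given $y_1,\dots,y_R$, assign to each
$j\in G_l$ its own group of $K/4^l$ observations. Let the row $g'_j$ be their sum divided
by $\sqrt{K/4^l}$. Run the algorithm on $X(g')$ and on $X(g'')$, where $g''$ is an independent
standard Gaussian matrix. Declare ``null'' exactly when both runs return cuts and the two
optimal values differ by at most $3E_0$.

{\bf The null.} Let $Q^\circ$ be the objective restricted to the points outside $B$, and
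let $q^\circ=\max Q^\circ$. Averaging over the signs on $B$ shows that $Q(\hx)\ge q^\circ$.
For a standard Gaussian $g$, Proposition~\ref{prop:block}(a) therefore gives, w.h.p.,
\begin{equation}\label{eq:null}
q^\circ\le Q(\hx)=Q^\circ(\hx)+2\sum_{i\in B}D_i-\hx_B^TA_{BB}\hx_B
\le Q^\circ(\hx)+3E_0\le q^\circ+3E_0 .
\end{equation}
Under the null this applies to both $g'$ and $g''$. The two runs are conditionally i.i.d.,
so by Jensen's inequality both return cuts with probability at least $\pi^2-o(1)$. The test
then declares ``null'' with probability at least $\pi^2-o(1)$.

{\bf The alternative.} We can write $g'_j=g_j+(\xi_j-\ip{g_j,v})v$, where $g$ is standard
Gaussian and independent of $v$ and of the variables defining the $\xi_j$. For $j\in G_l$,
\[
\xi_j=(2^l\beta_j+\zeta_j)/\sqrt2,
\]
where $\zeta_j$ is standard normal and $\beta_j$ is an integer with
$\PP(\beta_j\ne0)=(1+o(1))4^{-l}$. W.h.p.\ $\norm{g'}\le4^L\sqrt m$. Define $\hx,D^\circ,G_l'$
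from $X(g)$, and let $F_l=\{j\in G_l':\beta_j\ne0\}$ and $F=\bigcup_lF_l$. The $\beta_j$ are
independent of $X(g)$, so Chernoff's bound gives $|F_l|\asymp4^{-l}|G_l|$ for all $l$, w.h.p.

Let $b=\sgn(v)$. W.h.p.\ $\ip{b,v}=(\sqrt{2/\pi}+o(1))\sqrt m$, and all $j\in F_l$ satisfy
\begin{equation}\label{eq:push}
\sgn(\beta_j)\sqrt p\,\ip{g'_j,b}\ge2^l\sqrt{p/2}\,\ip{b,v}-C\sqrt{pm\Lambda}\ge50\,d_l .
\end{equation}
For each sign $\varsigma$, form a cut of $X(g')$ as follows. Put $\varsigma b$ on $B$. Off
$B$ use $\hx$, but set $x_j=\varsigma\sgn(\beta_j)$ for $j\in F$. Each $j\in F$ is flipped in
exactly one of the two cuts. The interaction of $\varsigma b$ with $\hx$ cancels when we
average over $\varsigma$. Hence the average value of the two cuts is at least
\[
Q^\circ(\hx)+2\sum_{j\in F}\Big(\sgn(\beta_j)\,(A_{GB}(g')b)_j-D_j^\circ\Big)
-4|F|\psi(|F|)-m\norm{A_{BB}(g')} .
\]
Since $|F|\le m$, the last two terms are $O(E_0)$. By~\eqref{eq:shell}, \eqref{eq:push} and
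Proposition~\ref{prop:block}(b),(c), the sum is at least $cE_1$. By~\eqref{eq:null},
$Q^\circ(\hx)\ge q^\circ-3E_0$.

Thus w.h.p.\ the optimum for $X(g')$ is at least $q^\circ+cE_1$, while that for $X(g'')$ is
at most $q^\circ+3E_0$. An errorless algorithm either fails or reveals this gap. So the test
declares ``null'' with probability $o(1)$.\qed

\section{Proof of Theorem~\ref{thm:tight}(iii) and (iv)}\label{sec:sos}
{\bf Proof of (iii).} By Proposition~\ref{prop:block} it suffices to treat $X(g)$ for a
standard Gaussian $g$. Let $G'=\bigcup_lG_l'$ and $\epsilon=4^{-L}$. Define unit vectors in
$\R^B$ and weights by
\[
b_i=e_i,\quad\lambda_i=\epsilon\quad(i\in B),\qquad
b_j=\frac{\hx_j\diag(\hx_B)g_j}{\norm{g_j}},\quad\lambda_j=\epsilon c_k^24^{-l}\quad(j\in G_l'),
\]
where the $e_i$ are the coordinate vectors. Let $\Sigma=\frac12I+\frac12(\ip{b_i,b_j})_{ij}$.
Standard bounds for the Gaussian matrix $g$ show that w.h.p.\
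$\norm{g_j}=(1+o(1))\sqrt m$ for all $j$, $\norm\Sigma\lesssim4^L$, and
$|\Sigma_{ij}|\lesssim\sqrt{\Lambda/m}$ for $i\ne j$. These bounds do not depend on the signs
$\hx$ or on the choice of $G'\subset G$. Since $m\ge n^c$, Lemma~\ref{lem:lift} applies with
$H=2^{O(L)}=n^{o(1)}$.

Set $z_j=0$ off $B\cup G'$, and $x_j=\hx_j(1-2z_j)$. By~\eqref{eq:flip},
\[
\tfrac14\big(\pE Q(x)-Q(\hx)\big)
=\tfrac12c_k^2\sum_{i,j}\hA_{ij}\sqrt{\lambda_i\lambda_j}\,\ip{b_i,b_j}
-2c_k\sum_j\lambda_jD_j+4c_k^2\lambda^T\hA\lambda .
\]
Replace $A_{GB}$ by $\sqrt p\,g$, at a cost of at most
$\epsilon n^{-c}\delta_*\sqrt{m|G|}=o(\epsilon E_1)$. The pairs joining $j\in G_l'$ to $B$
then contribute
\[
\epsilon c_k^32^{-l}\sqrt p\,\norm{g_j}=(100+o(1))\,\epsilon c_k^34^{-l}d_l,
\]
whereas $2c_k\lambda_jD_j\le4\epsilon c_k^34^{-l}d_l$. By~\eqref{eq:shell}, the net
contribution of these terms is at least $c\epsilon E_1$.

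The other terms are $o(\epsilon E_1)$. Pairs inside $B$ contribute nothing to the first sum.
The margins of $B$ cost at most $\epsilon E_0$. For $l\le l'$, the pairs in
$G_l'\times G_{l'}'$ contribute in absolute value at most
\[
\epsilon\,2^{-l-l'}\psi(2^{l'+1}m)\sqrt{|G_l||G_{l'}|}\lesssim\epsilon\,2^{-L/2}m\sqrt{pm\Lambda},
\]
and there are $O(L^2)$ such blocks. Finally,
$|\lambda^T\hA\lambda|\le\psi(m+|G|)\norm\lambda^2\lesssim\epsilon^22^Lm\sqrt{pm\Lambda}$.
Hence $\pE Q>Q(\hx)$.\qed

{\bf Proof of (iv).} By (iii) we may assume $1\le a<2$. If (SDP) is tight, strong duality
and complementary slackness give $P:=\diag(D)-\hA\succeq0$. Then
$D_i=P_{ii}\ge\norm{Pe_i}^2/\norm P$ for all $i$.

Given $X_i$, the entries $A_{ij}$ are independent Gaussians with variance $\norm{X_i}^2$. So
w.h.p.\ $\norm{Pe_i}^2\ge np/4$ for all $i$. As in Section~\ref{sec:tight},
$\max_jD_j\prec\sigma(1+\sqrt M)\prec\sigma$, and hence $\norm P\prec\sigma$.
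By~\eqref{eq:scales}, tightness forces $\nu\min_iD_i\ge N^{1-a/2-o(1)}$.

On the other hand, $\delta_*\prec1/\nu$. For any small fixed $\varepsilon>0$ we may therefore
screen with $\delta_{T-1}\asymp\delta_T\asymp n^\varepsilon/\nu$. Lemma~\ref{lem:screen}(c)
gives a point with $\nu D_i\lesssim n^\varepsilon$, a contradiction.\qed

\section{Conclusion}
The difficulty of (Q) is governed by the single quantity $M\approx(n\wedge p)e^{-s^2}$. When
$M$ is polynomially small, triangle inequalities make the relaxation exact. When $M$ is
polynomially large, every fixed level of the sum-of-squares hierarchy fails, time
$\exp(M^{1+o(1)})$ suffices, and under (A2) an errorless algorithm needs that much time.

We treated Gaussian noise with a known midpoint between the centers, so the centering and
debiasing questions of~\cite{Zhou} do not arise. Binary features, the regime
$s^2=o(\log N)$, tightness at the critical values of $a$, and lower bounds for algorithms
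that need not certify their output are not covered.

\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
An $r\times p$ standard Gaussian matrix $Z$ satisfies
$\norm{ZZ^T-pI}\le C(\sqrt{p(r+t)}+r+t)$ with probability at least $1-2e^{-t}$
\cite[Theorem 4.6.1]{Ver}. For (a), take $t=Cr\Lambda$ and a union bound over $S$, and use
$\max_j|\ip{\mu,Z_j}|\lesssim\theta\sqrt\Lambda\lesssim\theta^2$. Removing the diagonal at
most doubles the norm. For (b), take $r=t=n$ and use $\norm{Z\mu}\lesssim\theta\sqrt n$.
Part (c) follows from $\bar w\sim\mathcal N(n\mu,nI_p)$, and by (a) it survives the removal of
boundedly many points.

Given the other points, $h_j=\ip{X_j,\bar w-X_j}$ is Gaussian. This gives the tail bound and
the bound on $\max_j|h_j|$. Finally, fix $q$ indices and let $w$ be the sum of the other
points. On (a), each of these indices has $h_j=\ip{X_j,w}+o(\sigma)$, and the $\ip{X_j,w}$ are
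independent given $w$. So the probability that (a) and (c) hold and all $q$ indices have
$h_j\le s\sigma/2$ is at most $\Phi(-s/3)^q\le n^{-2\eta q}$. Markov's inequality for the
$q$-th factorial moment bounds the remaining failure probability by $C_qn^{-\eta q}$. Take $q$
large.\qed

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
Notation in this appendix is local, and constants $C$ depend only on $k$. Write
$\Sigma=I+R$ and $\varepsilon=\max_{ij}|R_{ij}|$. We first construct pseudo-moments with
nearly Poisson marginals, and then round them to the cube.

{\bf Step 1: the functional.} A standardized Poisson$(\lambda_i)$ variable has cumulant
generating function $\kappa_i(t)=\lambda_i(e^{t/\sqrt{\lambda_i}}-1)-t\sqrt{\lambda_i}$. Write
its Legendre transform as $m^2/2-U_i(m)$. The series $U_i$ starts in degree three, and its
$r$-th coefficient is at most $H^{r/2}$ in absolute value. Let $F$ be the formal Legendre
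transform of $\frac12m^T\Sigma^{-1}m-\sum_iU_i(m_i)$. Define a linear functional on polynomials
in $y\in\R^d$ by $\mathcal Le^{\ip{\alpha,y}}=e^{F(\alpha)}$. Then $\mathcal Ly=0$ and
$\mathcal Lyy^T=\Sigma$.

Put $q_i=c_k(2\lambda_i+\sqrt{\lambda_i}y_i)$, $w_i=q_i(1-q_i)$, and
$\pE\prod_{i\in S}z_i=\mathcal L\prod_{i\in S}q_i$. The first two moments are as claimed. For
multilinear $\phi$, the orthogonal expansion for independent Bernoulli$(q_i)$ variables is a
polynomial identity in $q$. It gives
\[
\pE\phi^2=\sum_S\mathcal L\Big[\prod_{j\in S}w_j\cdot(\partial_S\phi)(q)^2\Big].
\]
So it suffices to prove $\mathcal L[\prod_{j\in S}w_j\cdot\phi^2]\ge0$ for $|S|\le k$ and all
polynomials $\phi$ of degree at most $k$. Fix such a set $S$.

Call a series $K(\alpha,\beta)$ \emph{positive} if it has the form
$\sum_l\phi_l(\alpha)\phi_l(\beta)$, modulo terms of degree above $k$ in either argument. We
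must show that $\mathcal L[\prod_{j\in S}w_j\,e^{\ip{\alpha+\beta,y}}]$ is positive.
Positivity is preserved by sums, by products, and by applying to both arguments the same
substitution without constant term. The substitution $m=\nabla F(\alpha)$,
$m'=\nabla F(\beta)$ is formally invertible. Thus it suffices to prove the positivity of
\[
K(m,m')=\prod_{j\in S}w_j(\partial_{\gamma_j})\,e^{\Psi}\Big|_{\gamma=0},\qquad
\Psi=F(\alpha+\beta+\gamma)-F(\alpha)-F(\beta),
\]
where $\gamma$ is supported on $S$.

Discard terms of degree above $k$ in $m$ or in $m'$, or above $2$ in some $\gamma_j$. For each
monomial in $\gamma$, the part of bidegree $(r,r')$ is a linear map between spaces of
symmetric tensors. Let $\norm\cdot_*$ be the sum of the operator norms of these maps. This
norm is submultiplicative, since a product corresponds to a compressed tensor product.

{\bf Step 2: a tree expansion.} We have $\alpha=\Sigma^{-1}m-U'(m)$, and similarly for
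$\beta$. In the Legendre transform that defines $F(\alpha+\beta+\gamma)$, write the variable
as $m+m'+\zeta$. Then $\Psi-m^T\Sigma^{-1}m'$ is the stationary value of
$-\frac12\zeta^T\Sigma^{-1}\zeta+\sum_iV_i(\zeta_i)$, where, dropping the index $i$,
\[
V(\zeta)=U(m+m'+\zeta)-U(m)-U(m')-U'(m)(m'+\zeta)-U'(m')(m+\zeta)+\gamma(m+m'+\zeta).
\]
Every monomial of $V_i'(0)$ is divisible by $m_im_i'$ or by $\gamma_i$, and $V_i''(0)$ has no
constant term. Iterating the stationarity equation $\zeta=\Sigma V'(\zeta)$ expresses the
stationary value as
\[
\sum_{\text{trees }T}c_T\sum_{i:\,\mathrm{nodes}(T)\to[d]}\ \prod_{vv'\in T}\Sigma_{i_vi_{v'}}
\prod_vV_{i_v}^{(\deg v)}(0),
\]
where $c_T$ depends only on $T$. More than half the nodes of a tree have degree at most two.
So only trees with at most $8k$ nodes survive the truncation.

Substitute $\Sigma=I+R$ on each edge. The terms with $I$ on every edge add up to the
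stationary value for $\Sigma=I$. That value is $\sum_i(\Psi_i-m_im_i')$, where
\[
\Psi_i=\kappa_i(\alpha_i^\circ+\beta_i^\circ+\gamma_i)-\kappa_i(\alpha_i^\circ)-\kappa_i(\beta_i^\circ),
\qquad \kappa_i'(\alpha_i^\circ)=m_i,\quad\kappa_i'(\beta_i^\circ)=m_i' .
\]
For the Poisson law, $\Psi_i=m_im_i'$ when $\gamma_i=0$. Hence
\begin{equation}\label{eq:tree}
\Psi=m^T\Sigma^{-1}m'+\sum_{j\in S}(\Psi_j-m_jm_j')+\mathcal R,
\end{equation}
where $\mathcal R$ collects the terms with at least one $R$-edge.

{\bf Step 3: $\norm{\mathcal R}_*\le\varepsilon H^C$.} Expand the node factors into monomials,
whose coefficients are at most $H^C$, and contract the $I$-edges. This leaves boundedly many
trees, each with at least one edge, and with $R$ on every edge. A contracted node of degree
one contains an original leaf. A contracted node of degree two contains an original node of
degree at most two. So every leaf carries $mm'$ or $\gamma$, and every node with a constant
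monomial has degree at least three.

The labels of nodes that carry $\gamma$ lie in $S$, and we fix them in one of boundedly many
ways. The associated matrix is block diagonal in the labels of the nodes that carry both $m$
and $m'$, so we may fix those labels too. Now all leaves have fixed labels. Call a remaining
node \emph{one-sided} if it carries only $m$ or only $m'$, and \emph{blank} if its monomial is
constant. The Frobenius norm of a block is at most $H^C$ times the mixed norm of
$\prod|R_{i_vi_{v'}}|$, taken first in $\ell_1$ over blank labels and then in $\ell_2$ over
one-sided labels. By Minkowski's inequality, any other order of these norms gives an upper
bound.

Root the tree at a leaf, and bound the root edge by $\varepsilon$. Take the norms with
parents before children. When a node is reached, only the edges to its children still involve
its label. A one-sided node has a child, and contributes at most $\norm R\le H$. A blank node
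has two children, and contributes at most $H^2$ by Cauchy--Schwarz. All other edges are
bounded by $1$. These bounds are uniform in the labels of the children, which proves the
claim.

{\bf Step 4: one site.} Let $Y\sim\mathrm{Poisson}(\lambda)$ with $\lambda\le1$, and let
$\deg\phi\le k$. The map $\phi\mapsto\sqrt\lambda(\phi(\cdot+1)-\phi)$ sends the $r$-th
orthonormal Charlier polynomial to $\sqrt r$ times the previous one. Therefore
\begin{align*}
\E Y\phi(Y)^2&=\lambda\E\phi(Y+1)^2\le(1+\sqrt k)^2\,\E\phi(Y)^2\le(2k+2)\,\E\phi(Y)^2,\\
\E Y^2\phi(Y)^2&=\lambda\E(Y+1)\phi(Y+1)^2\le(2k+3)\,\E Y\phi(Y)^2 .
\end{align*}
Hence $\E(\lambda+Y)^2\phi^2\le(2k+5)\E(\lambda+Y)\phi^2$. With $q=c_k(\lambda+Y)$, we get
\[
\E q(1-q)\phi^2\ge\tfrac12\E q\phi^2\ge\tfrac12c_k\lambda\,\E\phi^2 .
\]
Let $K_j=w_j(\partial_{\gamma_j})e^{\Psi_j}|_{\gamma_j=0}$, and let
$e_m=\exp(\alpha_j^\circ y-\kappa_j(\alpha_j^\circ))$, where $y$ is standardized
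Poisson$(\lambda_j)$. Then $K_j=\E[w_je_me_{m'}]$ and $e^{m_jm_j'}=\E[e_me_{m'}]$. The
coefficient of $m_j^r$ in $e_m$ is a polynomial of degree at most $r$ in $y$. It follows that
$K_j-\frac12c_k\lambda_je^{m_jm_j'}$ is positive.

{\bf Step 5: positivity.} Let $\Pi$ be the coordinate projection on $S$, and let
$P=\Sigma^{-1}-(1+k\varepsilon)^{-1}\Pi$. Since $\Sigma_{SS}\preceq(1+k\varepsilon)I$, we have
$P\succeq0$. After truncation, exponentials are polynomials of degree at most $4k$.
So~\eqref{eq:tree} and Step 3 give
\[
\Big\|K-e^{m^TPm'}\prod_{j\in S}K_j\Big\|_*\le\varepsilon H^C .
\]
By Step 4, the main term exceeds $(c_k/2H)^k\exp(m^T(P+\Pi)m')$ by a positive series. Since
$P+\Pi\succeq H^{-1}I$, its matrix on symmetric tensors of order at most $k$ has least
eigenvalue at least $(c_k/2H)^kH^{-k}/k!$. This exceeds $\varepsilon H^C$ when $C_k$ is large
enough. Hence $K$ is positive.\qed

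\section{Low-degree evidence for (A2)}\label{app:ld}
Let $a_r$ be the mean of the $r$-th orthonormal Hermite polynomial at $\xi$. Then
$a_1=a_2=a_3=0$. That polynomial is bounded by $(1+|x|)^r$, so Gaussian smoothing gives
$a_r^2\le(2K)^r$. Let $v,v'$ be independent uniform unit vectors. Project the likelihood ratio
of $\mathrm{PSV}(m,R,K)$ on polynomials of degree at most $m^{1-\varepsilon}$. Its squared norm is
\[
\sum_{d\le m^{1-\varepsilon}}\E\ip{v,v'}^d\sum_{r_1+\dots+r_R=d}\ \prod_ia_{r_i}^2 ;
\]
compare~\cite{MW}. A nonzero product has at most $d/4$ nonzero indices, so there are at most
$2^d(4eR/d)^{d/4}$ such products. Also $0\le\E\ip{v,v'}^d\le(d/m)^{d/2}$. The term of degree
$d\ge1$ is therefore at most $(CK^4Rd/m^2)^{d/4}\le m^{-(\varepsilon-o(1))d/4}$, and the sum is
$1+o(1)$. So the means of any such polynomial under the two hypotheses differ by $o(1)$ times
its null standard deviation.

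\end{document}
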